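# The Price of Clipping at One: A Tight $K^{-2/3}$ Rate for Sequential Trust Region Updates in Cooperative Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential trust region methods reweight the advantage by the importance ratio of the agents updated earlier. Le and Ta clip this ratio at one. For $N$ agents with $A$ actions each, they bound the advantage of any fixed action at any state, averaged over $K$ iterations, by $O(\sqrt{N\log A/K})$. We determine how far this bound can be improved for exact updates with a constant step size and a fixed discount factor. We first prove the rate $O((\log A)^{1/3}K^{-2/3})$ for $K\ge\log^2A$, with no dependence on $N$. We then construct two-agent matrix games showing that no step size does better, for large $K$ and even $A$ with $2K\le A\le e^{\sqrt K}$. The exponent is caused by the threshold. Up to factors of $\log A$, any fixed threshold below one achieves $O(1/K)$, and any fixed threshold above one achieves $O(K^{-4/5})$ in matrix games with random update order. The construction also shows that the Nash equilibrium guarantee stated by Le and Ta does not hold.

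## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) often trains independent actors by trust region optimization [2]. The sequential scheme of Kuba et al. [3] updates the agents one after another and accounts for the earlier updates through a product of importance ratios. This product can have a large variance. Le and Ta [1] replace it by its minimum with one, which bounds the variance for any number of agents. They state an $O(1/\sqrt K)$ convergence rate and mention other thresholds as a possible extension.

In this work, we ask what the clipping costs in iterations. The analysis in [1] controls a statewise average regret, which we call the *deviation gap*. All our results concern exact tabular updates with a constant step size, as that analysis does. Our contributions are the following.

- We improve the bound on the deviation gap to order $(\log A/(1-\gamma))^{1/3}K^{-2/3}$ in every cooperative Markov game, once $K\ge\log^2A$.
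- We prove a lower bound that matches in $K$ and $A$, for every constant step size, when $K$ is large and $A\in[2K,e^{\sqrt K}]$ is even. Two agents and one state suffice.
- We show that in matrix games with random update order, every other fixed threshold has a strictly better exponent.
- In our hard games, the output is a constant distance from the Nash condition with constant probability. With three states, even a deviation fixed in advance gains a constant under the step size of [1].

Section 2 gives the setting, Section 3 the main results and Section 4 the hard instance. Related work and the conclusion follow in Sections 5 and 6. All proofs are in Appendix A.

## 2 Motivation

### 2.1 Background and Preliminaries

**Problem formulation.** A cooperative Markov game has finitely many states, $N$ agents with $A\ge2$ actions each, a shared reward and a discount factor $\gamma\in[0,1)$. Joint policies are products of individual policies. We write $V_\pi$, $A_\pi$ and $J(\pi)$ for the value function, the advantage and the expected return. We set
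$$H=\frac1{1-\gamma},\qquad \bar\epsilon=\max_{\pi,s,\mathbf a}|A_\pi(s,\mathbf a)|,$$
and assume $\bar\epsilon>0$. A *matrix game* has one state, $\gamma=0$ and any number of agents. There $\bar\epsilon$ is the range of the reward. A policy is an $\varepsilon$-Nash equilibrium if no single agent can raise $J$ by more than $\varepsilon$. We use the difference lemma [4]:
$$V_{\tilde\pi}(s)-V_\pi(s)=\mathbb E_{\tilde\pi}\Big[\sum_{t\ge0}\gamma^tA_\pi(s_t,\mathbf a_t)\,\Big|\,s_0=s\Big].$$

**Clipped sequential updates.** The policy $\pi_0$ is uniform. Each iteration $k$ draws a fresh uniformly random order of the agents. Let $R^i_k$ be the product of $\pi^j_{k+1}(a^j|s)/\pi^j_k(a^j|s)$ over the agents $j$ that precede $i$. For a threshold $\tau\in(0,\infty]$, put $\phi_\tau(x)=\min(x,\tau)/\min(1,\tau)$. At every state, agent $i$ updates by
$$\pi^i_{k+1}(b|s)\propto\pi^i_k(b|s)\,e^{\eta h^i_k(s,b)},\qquad h^i_k(s,b)=\mathbb E_{\mathbf a\sim\pi_k}\big[\phi_\tau(R^i_k)A_{\pi_k}(s,\mathbf a)\,\big|\,a^i=b\big].\tag{1}$$
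The output $\bar\pi$ is drawn uniformly from $\pi_0,\dots,\pi_{K-1}$.

For $\tau=1$, this is Algorithm 1 of [1] with penalty $\beta=1/\eta$, in the closed form derived there. For $\tau=\infty$ there is no clipping. The denominator of $\phi_\tau$ only rescales the step when $\tau<1$. We measure the step size by $\lambda=\eta\bar\epsilon$.

**Definition 1.** Let $g^i_k(s,b)=\mathbb E_{\mathbf a\sim\pi_k}[A_{\pi_k}(s,\mathbf a)\mid a^i=b]$. The *deviation gap* is
$$\mathrm{Gap}_K=\max_{s,i,b}\ \mathbb E\Big[\frac1K\sum_{k<K}g^i_k(s,b)\Big],$$
where the expectation is over the update orders.

In a matrix game, this is the coarse correlated equilibrium gap of the distribution of play. The proof in [1] obtains $\mathrm{Gap}_K=O(\bar\epsilon\sqrt{N\log A/K})$ with $\lambda=\sqrt{\log A/(2NK)}$. It then concludes that $\bar\pi$ is an $O(H\bar\epsilon\sqrt{N\log A/K})$-Nash equilibrium.

### 2.2 First-order bias of the clipped ratio

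An importance ratio $R$ has mean one, so
$$\mathbb E[1-\min(R,1)]=\tfrac12\mathbb E|R-1|.\tag{2}$$
The mass removed by clipping at one is thus linear in the size of the policy change. At any other threshold, the clipping error is at most quadratic.

This suggests the rate. Policy improvement bounds the sum of the *squared* policy changes by $O(\lambda)$, which allows the changes themselves to sum to $\sqrt{\lambda K}$. Balancing this against the usual term $\log A/\lambda$ gives a cumulative gap of order $K^{1/3}$. The main difficulty is to find a game in which the agents' own updates travel this far and the removed mass hides a good action along the way.

## 3 Main Results

### 3.1 Convergence Analysis

**Theorem 1.** Let $\tau=1$ and $\lambda\le1/4$. In every cooperative Markov game, $V_{\pi_{k+1}}\ge V_{\pi_k}$ at every state, and
$$\mathrm{Gap}_K\le\bar\epsilon\Big[\frac{\log A}{\lambda K}+7\min\Big\{\lambda,\sqrt{\frac{\lambda H}K}\Big\}\Big].$$
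The bound also holds for every fixed sequence of update orders.

Two lemmas are needed. Fix a state, omit it from the notation, and let $\|\cdot\|$ be the $L^2$ norm under $\pi_k$. For a set $T$ of agents, define
$$\rho_j=\frac{\pi^j_{k+1}}{\pi^j_k},\qquad R_T=\prod_{j\in T}\rho_j,\qquad X_k=\sum_{j=1}^N\|\rho_j-1\|^2,\qquad u^i_k=h^i_k-\mathbb E_{\pi^i_k}h^i_k .$$

**Lemma 1 (One-step Improvement).** Let $\bar\epsilon=1$ and $\eta\le1/4$. For every threshold, order, agent $i$ and set $T$:

(a) $X_k\le4\eta^2$ and $\|R_T-1\|^2\le1.2X_k$.

(b) $\mathbb E_{\pi_{k+1}}A_{\pi_k}\ge X_k/(4\eta)$ and $\mathbb E_{\pi_k}[R^i_kA_{\pi_k}]\le2X_k/\eta$.

(c) $\|R_T-1-\eta\sum_{j\in T}g^j_k\|\le6\eta\sqrt{X_k}$.

The number of agents disappears because the terms of the multi-agent advantage decomposition are orthogonal, a fact used for variance bounds in [5].

**Lemma 2 (Movement Budget).** Under the same assumptions, $V_{\pi_k}$ is nondecreasing in $k$, and for all $i$ and $b$,
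$$\sum_{k<K}X_k\le4\eta\min\{H,\eta K\},\qquad\sum_{k<K}u^i_k(b)\le\frac1\eta\Big(\log A+\sum_{k<K}X_k\Big).$$

Theorem 1 follows by bounding $g-u$ with (2). The proofs are in Appendix A.1.

### 3.2 Lower Bound

Below, $c_0>0$, $C_0$ and $K_0$ are absolute constants.

**Theorem 2.** Let $\tau=1$. For every $K\ge K_0$, every even $A\ge2K$ and every $\lambda>0$, there is a two-agent matrix game with $A$ actions per agent in which
$$\mathrm{Gap}_K\ge c_0\bar\epsilon\,\min\Big\{1,\ \frac{\log A}{\lambda K}+\sqrt{\frac{\min(\lambda,1)}K}\Big\}.$$
In the same game, with probability at least $c_0$, the output $\bar\pi$ is not a $c_0\bar\epsilon$-Nash equilibrium.

**Corollary 3.** Let $\tau=1$, $N\ge2$ and $K\ge K_0$, and let $A$ be even with $2K\le A\le e^{\sqrt K}$. Taking the supremum over all games with parameters $N,A,\gamma$,
$$c_0\frac{(\log A)^{1/3}}{K^{2/3}}\ \le\ \inf_{\lambda>0}\ \sup\ \frac{\mathrm{Gap}_K}{\bar\epsilon}\ \le\ 8\,\frac{(H\log A)^{1/3}}{K^{2/3}}.$$

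In particular, no constant step size chosen from $K,N,A,\gamma,\bar\epsilon$ gives a bound $\bar\epsilon\,\mathrm{poly}(N,H,\log A)\,K^{-p}$ with $p>2/3$.

The last sentence of Theorem 2, with $A=2K$, contradicts the Nash guarantee of [1]. The reason is that the gap only controls deviations chosen before the output index is drawn. One might therefore read the guarantee as a statement about such deviations alone. That reading also fails in Markov games, because the state distribution of the deviating policy changes with $k$.

**Proposition 4.** Let $\tau=1$ and $K\ge K_0$, let $A\ge2K$ be even, and let $C_0\log A/K<\lambda\le1/4$. There is a two-agent game with three states and $\gamma=1/2$, and a fixed policy $\pi^2$ of agent 2, such that
$$\mathbb E\big[J(\bar\pi^1,\pi^2)-J(\bar\pi)\big]\ge c_0\bar\epsilon.$$

For $A=2K$ and large $K$, this range contains the step size of [1].

### 3.3 Discussion

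Moving the threshold in either direction improves the exponent.

**Theorem 5.** Let $\lambda\le1/4$.

(a) If $\tau<1$, then in every cooperative Markov game
$$\mathrm{Gap}_K\le\frac{\bar\epsilon}K\Big[\frac{\log A}\lambda+\frac{7H}{1-\tau}\Big].$$

(b) If $1<\tau\le\infty$, then in every matrix game, with uniformly random orders,
$$\mathrm{Gap}_K\le\frac{\bar\epsilon}K\Big[\frac{\log A}\lambda+13+\frac1{\tau-1}+18\lambda^{3/2}\sqrt K\Big].$$

The table compares fixed thresholds on matrix games, in the range of Corollary 3. The variance bounds follow from $\phi_\tau^2\le\max(1,\tau)\phi_\tau$ and $\mathbb E\phi_\tau(R)\le1$.

| Threshold | Variance of weighted advantage | Step size $\lambda$ | Worst-case $\mathrm{Gap}_K/\bar\epsilon$ |
|---|---|---|---|
| $\tau<1$ | $\le\bar\epsilon^2$ | $1/4$ | $O(\log A/K)$ |
| $\tau=1$ | $\le\bar\epsilon^2$ | $\frac14(\log^2A/K)^{1/3}$ | $\Theta((\log A)^{1/3}K^{-2/3})$ |
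| $\tau>1$ | $\le\tau\bar\epsilon^2$ | $\frac14(\log^2A/K)^{1/5}$ | $O((\log A)^{3/5}K^{-4/5})$ |

## 4 The Hard Instance

When $\lambda K\le C_0\log A$, a bandit problem proves Theorem 2. This section treats $\lambda K>C_0\log A$, with $\tau=1$.

**The game.** Set
$$\eta=\frac\lambda{32},\quad\ell=\Big\lfloor\frac K{1000}\Big\rfloor,\quad\delta=\frac1{4\eta\ell},\quad\kappa=10^{-6}\min\Big(1,\frac1\eta\Big),\quad\nu=\eta\kappa,\quad\alpha=10^{-4}.$$
By taking $K_0$ and $C_0$ large, we may assume that $\ell$, $\nu K$ and $\eta K/\log A$ exceed any given absolute constant. In particular, $\delta\le10^{-6}$.

Agent 1 chooses a pair $(x,y)$ with $x\in\{+1,-1\}$ and $y\in\{0,\frac1n,\dots,\frac{n-1}n\}$, where $n=A/2$. Agent 2 chooses $z\in\{0,1,2,3\}$, and action 0 has $A-3$ identical copies.

| $z$ | Reward $r_z(x,y)$ | at $x=+1$ | at $x=-1$ |
|---|---|---|---|
| 0 | $\delta x-\kappa y^2$ | $\approx0$ | $\approx0$ |
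| 1 | $2x-1+\alpha\kappa y$ | $\approx1$ | $\approx-3$ |
| 2 | $12x-9$ | $3$ | $-21$ |
| 3 | $-14x-15$ | $-29$ | $-1$ |

The approximations are within $2\cdot10^{-6}$. We have $\bar\epsilon=32$, so $\eta\bar\epsilon=\lambda$.

**The three phases.** First, agent 2 plays 0. The sign $x$ drifts slowly upward while the law of $y$ narrows to a width of order $(\nu K)^{-1/2}$.

Next, action 1 takes over and pushes this narrow law sideways. Agent 1 now moves by order $\sqrt{\nu/K}$ in total variation per iteration, for order $K$ iterations. Action 2 is the best response throughout this phase, and clipping hides a corresponding fraction of its advantage.

Finally, action 2 takes over, too late. Action 3 only serves to cancel the push that actions 1 and 2 give to $x$ in the first iteration, which matters for large steps.

**The dynamics.** Let $p_k$ and $q_k$ be the two policies, where $q_k(0)$ is the total mass of the copies. Let $\hat p_k=\min(p_k,p_{k+1})$ if agent 1 moves first in iteration $k$, and $\hat p_k=p_k$ otherwise. Define $\hat q_k$ symmetrically, and put
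$$M_k(z)=\sum_{j<k}\hat q_j(z),\qquad S_k(z)=\sum_{j<k}\langle\hat p_j,r_z\rangle.$$
By (1), each action of type $z$ has weight $e^{\eta S_k(z)}$. Also $p_k(x,y)=P_k(x)Y_k(y)$, where
$$P_k(x)\propto e^{\theta_kx},\qquad\theta_k=\eta\big[\delta M_k(0)+2(M_k(1)-M_k(3))+12(M_k(2)-M_k(3))\big],\tag{3}$$
$$Y_k(y)\propto\exp\big(\nu[\alpha M_k(1)y-M_k(0)y^2]\big).\tag{4}$$
We follow the second phase on the random set
$$W=\{k:\ \ell\le k<K,\ \ \ell/20\le S_k(1)-S_k(0)\le\ell/10\}.$$
Whether $k\in W$ is decided before the order of iteration $k$ is drawn.

Let $\mathcal E$ be the event that agent 1 moves first in at least $15\ell$ of the first $40\ell$ iterations. Hoeffding's inequality gives $\mathbb P(\mathcal E)\ge1-e^{-\ell}$.

**Lemma 3 (Trajectory).** For $k\le K$:

(a) $\theta_k$ is nondecreasing, $q_k(3)\le1/A$, and $\theta_k\ge\nu M_k(1)-1$.

(b) $M_k(0)\ge K/2500$ if $k\ge\ell$.

(c) On $\mathcal E$, we have $q_K(2)\ge1/2$ and $|W|\ge\ell/50$.

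(d) If $k\in W$, then $q_k(1)\ge1-\alpha/8$ and $\theta_k\ge3$.

**Lemma 4 (Removed Mass).** Let $t_k$ be the total variation distance between $Y_k$ and $Y_{k+1}$.

(a) If $k\in W$ and agent 1 moves first, then $t_k\ge c_1\sqrt{\nu/K}$ for an absolute constant $c_1>0$.

(b) $\sum_{k<K}P_{k+1}(-1)\,t_k\le\log K+3$.

Part (a) shows that much mass is removed where action 2 is best. Part (b) shows that little is removed where it is bad. The proofs are in Appendix A.2.

## 5 Related Work

**Clipped ratios in RL.** Truncation at one is familiar from Retrace [6]. In MARL, products of the other agents' ratios are clipped or truncated in [7, 8] and in [1]. Zhao and Li [9] analyze the variance of such products and note the bias caused by truncation. The bound of [1] is the only earlier rate we know for update (1) with $\tau=1$.

**Convergence rates in games.** Charging second-order regret terms to value improvement goes back at least to the analysis of natural policy gradient in [10]. Anagnostides et al. [11] bound squared path lengths by the potential and obtain constant regret for optimistic multiplicative weights in potential games. Lemma 2 uses both ideas. Their result also shows that our lower bound concerns the algorithm and not the class of games.

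The exponent $2/3$ also appears for alternating Hedge [12], where it comes from a third-order term. Hait et al. [13] give a matching lower bound on alternating regret against adversarial losses. Dagan et al. [14] prove regret lower bounds for optimistic Hedge in general-sum games. In Theorem 2, both agents run the algorithm on one shared reward.

**Slow convergence to Nash equilibria.** Anagnostides et al. [15], building on [16], show that multiplicative weights can need exponential time to reach inverse-polynomial Nash accuracy in potential games. We borrow two ideas from that work: burying a good action under accumulated losses, and adding an action to steer the uniform start. The failure of the Nash guarantee is an instance of the inertia they identify. Inertia alone cannot force a large deviation gap, as Theorem 5 shows. The moving narrow law, which turns clipping into regret, is the new ingredient. The obstacle of time-varying state weights behind Proposition 4 is also pointed out in [17].

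## 6 Conclusion

For a fixed discount factor and $A$ in the range of Corollary 3, the best worst-case deviation gap of the update in [1] is of order $(\log A)^{1/3}K^{-2/3}$. In matrix games with random order, one is the only threshold with so small an exponent.

The results have several limitations. The hard game depends on $K$ and $\lambda$ and has at least $2K$ actions, so a fixed game may converge faster. We do not treat varying step sizes, renormalized weights or sampled advantages, and our results do not bear on the experiments of [1]. The optimal dependence on $H$ and the optimal exponent for $\tau>1$ remain open.

## Appendix A Omitted Proofs

### A.1 Omitted results of Convergence Rate

We rescale the rewards so that $\bar\epsilon=1$ and $\eta=\lambda$.

**Proof of Lemma 1.** Number the agents in update order, drop the index $k$, and take expectations under $\pi_k$. Put $f=A_{\pi_k}(s,\cdot)$ and
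$$\Delta_m=\mathbb E[f|a^{1:m}]-\mathbb E[f|a^{1:m-1}],\qquad w_m=\phi_\tau(R^m),\qquad\chi_m=\|\rho_m-1\|^2.$$
The $\Delta_m$ are orthogonal, so $\sum_m\|\Delta_m\|^2\le1$. Also $|\Delta_m|\le2$. Since $w_m$ depends only on $a^{1:m-1}$,
$$u^m=\mathbb E[w_m\Delta_m|a^m],\qquad g^m=\mathbb E[\Delta_m|a^m].\tag{5}$$

The function $\phi_\tau$ is concave, and $\phi_\tau(x)$ lies between $1$ and $x$. Hence $\mathbb Ew_m\le1$, so $|h^m|\le1$ and $e^{-2\eta}\le\rho_m\le e^{2\eta}$. By the mean value theorem, for any actions $b,b'$,
$$\rho_m(b)-\rho_m(b')=\xi\eta\,(u^m(b)-u^m(b'))\quad\text{for some }\xi\in[e^{-2\eta},e^{2\eta}].$$
We apply the identity $\mathrm{Cov}(U,V)=\frac12\mathbb E(U-U')(V-V')$, where primes denote an independent copy. With $\eta\le1/4$ it gives
$$\chi_m\le e\eta^2\|u^m\|^2,\qquad e^{-1/2}\chi_m\le\eta\,\mathrm{Cov}(\rho_m,u^m)\le e^{1/2}\chi_m,\tag{6}$$
$$\|\rho_m-1-\eta u^m\|\le(e^{2\eta}-1)\sqrt{\chi_m}\le2.6\,\eta\sqrt{\chi_m}.\tag{7}$$

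(a) Independence gives $\|R_T\|^2=\prod_{j\in T}(1+\chi_j)$. We have $w_m\le R^m$ if $\tau\ge1$, and $w_m\le1$ otherwise. In both cases $\|w_m\|\le\|R^m\|$. By (5), (6) and Cauchy–Schwarz,
$$\chi_m\le e\eta^2\exp\Big(\sum_{j<m}\chi_j\Big)\|\Delta_m\|^2.$$
If $\sum_{j<m}\chi_j\le1/4$, this is at most $4\eta^2\|\Delta_m\|^2$. Induction on $m$ yields $X\le4\eta^2\le1/4$. Then $\|R_T-1\|^2\le e^X-1\le1.2X$. In particular, both $\|R^m-w_m\|$ and $\|w_m-1\|$ are at most $1.1\sqrt X$.

(b) The update of agent $m$ changes the mean of $f$ by
$$\mathbb E[R^m(\rho_m-1)\Delta_m]=\mathrm{Cov}(\rho_m,u^m)+\mathbb E[(R^m-w_m)(\rho_m-1)\Delta_m].$$
The factors $R^m-w_m$ and $\rho_m-1$ are independent. So the last term has absolute value at most $1.1\sqrt{X\chi_m}\,\|\Delta_m\|$, and these bounds sum to at most $1.1X\le0.275X/\eta$.

By (6), the sum of all the changes is at least $(e^{-1/2}-0.275)X/\eta\ge X/(4\eta)$. Every partial sum is at most $(e^{1/2}+0.275)X/\eta\le2X/\eta$. Since $\mathbb Ef=0$, these are the two claims.

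(c) By orthogonality,
$$\Big\|R_T-1-\sum_{j\in T}(\rho_j-1)\Big\|^2\le e^X-1-X\le X^2\le4\eta^2X.$$
By (5), $\|u^j-g^j\|\le1.1\sqrt X\|\Delta_j\|$. The functions $\rho_j-1-\eta g^j$ are centered and independent. With (7), their sum over $T$ has norm at most $(2.6+1.1)\eta\sqrt X$. The triangle inequality finishes the proof. ∎

**Proof of Lemma 2.** By Lemma 1(b), the expected advantage of $\pi_{k+1}$ is nonnegative at every state. Keeping only the first term in the difference lemma gives
$$V_{\pi_{k+1}}(s)-V_{\pi_k}(s)\ge X_k/(4\eta).$$
The difference lemma also gives $V_{\pi_K}(s)-V_{\pi_0}(s)\le H$. Together with Lemma 1(a), this proves monotonicity and the first bound.

For every $\eta>0$, update (1) gives $\eta u^i_k(b)=\log\rho_i(b)-\mathbb E\log\rho_i$. Summing over $k$,
$$\eta\sum_{k<K}u^i_k(b)=\log\big(A\,\pi^i_K(b)\big)+\sum_{k<K}D_{\rm KL}(\pi^i_k\|\pi^i_{k+1}).\tag{8}$$
For $\eta\le1/4$ we have $\rho_i\ge1/2$, so $\rho_i-1-\log\rho_i\le(\rho_i-1)^2$. The $k$-th divergence is therefore at most $X_k$. ∎

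**Proof of Theorem 1.** By (2), (5) and Lemma 1(a),
$$g^i_k(b)-u^i_k(b)\le2\,\mathbb E[1-\min(R^i_k,1)]\le1.1\sqrt{X_k}.$$
Put $L=\min\{\eta K,\sqrt{\eta HK}\}$. Lemma 2 gives $\sum_kX_k/\eta\le4L$ and, by Cauchy–Schwarz, $\sum_k\sqrt{X_k}\le2L$. Hence $\sum_kg^i_k(b)\le\log A/\eta+6.2L$. ∎

**Proof of Theorem 5.** Fix $i$ and $b$. Write $R=R^i_k$, and let $\Delta$ be the term of agent $i$ in (5). We use the inequality $(t-a)_+\le t^2/(4a)$ for $a>0$.

(a) We have $1-\phi_\tau(R)=(1-R/\tau)_+\le(1-R)^2/(1-\tau)$. For $\tau\ge1/2$ this follows from the inequality above, and for $\tau<1/2$ from $1-2R\le(1-R)^2$. By (5), $g^i_k(b)-u^i_k(b)\le2.4X_k/(1-\tau)$. Lemma 2 then gives
$$\sum_kg^i_k(b)\le\frac{\log A}\eta+4H+\frac{2.4H}{1-\tau}.$$

(b) Here $H=1$. Let $f_b$ be $f$ with $a^i$ set to $b$. By (5),
$$g^i_k(b)-u^i_k(b)=\mathbb E[(R-\tau)_+\Delta\mid a^i=b]+\mathbb E[Rf]-\mathbb E[(R-1)f_b].$$
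The first term is at most $0.6X_k/(\tau-1)$ and the second at most $2X_k/\eta$. Their sums over $k$ are at most $1/(\tau-1)$ and $8$.

For the third term, apply Lemma 1(c) twice: to the predecessors of $i$, and to the set $-i$ of all other agents. The functions $g^j_k$ and $f_b$ do not depend on the current order, and each $j\ne i$ precedes $i$ with probability $1/2$. Averaging over that order,
$$\mathbb E_{\rm order}\,\mathbb E[(R-1)f_b]\ \ge\ \mathbb E_{\rm order}\Big[\tfrac12\mathbb E[(R_{-i}-1)f_b]-9\eta\sqrt{X_k}\Big].$$
Now $\mathbb E[(R_{-i}-1)f_b]=J(b,\pi^{-i}_{k+1})-J(b,\pi^{-i}_k)$, whose sum over $k$ is at least $-1$. Lemma 2 gives $\sum_k\sqrt{X_k}\le2\sqrt{\eta K}$ and $\sum_ku^i_k(b)\le\log A/\eta+4$. Adding the bounds proves the claim. ∎

### A.2 Omitted results of the Hard Instance

The exponent in (4) changes in one iteration by a function of oscillation at most $\nu$. So $Y_{k+1}\ge0.99\,Y_k$, and the $x$-marginal $\hat P_k$ of $\hat p_k$ satisfies
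$$0.99\min(P_k,P_{k+1})\le\hat P_k\le P_k,\tag{9}$$
with $\hat P_k=P_k$ when agent 2 moves first. We also use $P_k(-1)\le e^{-2\theta_k}$.

**Proof of Lemma 3.** (a) We show by induction that $\theta$ is nondecreasing up to time $k$ and that $S_k(3)$ is the smallest score. There are two implications.

1. If $\hat q_k(3)\le\min(\hat q_k(1),\hat q_k(2))$, then $\theta_{k+1}\ge\theta_k$, by (3).
2. If $\hat P_k(+1)\ge0.49$ and $\hat P_k(-1)\le0.5$, then $\langle\hat p_k,r_z-r_3\rangle\ge28\cdot0.49-20\cdot0.5>0$ for $z\ne3$. So action 3 keeps the smallest score.

If agent 1 moves first, the first premise holds by induction, and its conclusion gives the second premise through (9). If agent 2 moves first, the second premise holds by induction, and its conclusion gives the first. Thus both premises always hold.

It follows that $q_k(3)\le1/A$ and $M_k(3)\le1$. Each of the three summands in (3) is nondecreasing. So $\theta_k\ge\nu(M_k(1)-M_k(3))\ge\nu M_k(1)-1$.

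(b) We claim that $S_k(z)-S_k(0)\le-k/4$ for $z\ne0$ and $k\le\ell$. Suppose this holds up to some $k<\ell$. Then $q_j(z)\le Q_j:=(2/A)e^{-\eta j/4}$ for $j\le k$ and $z\neq0$.

The first summand in (3) grows by at most $1/(4\ell)$ per iteration. In an iteration $j$ with $1\le j\le k$, the other two grow by at most $14\eta Q_j$ together. In iteration 0 they do not grow if agent 1 moves first. If agent 2 moves first and $k\ge1$, they grow by at most $14\eta Q_1$. Hence $\theta_k$ is at most
$$\tfrac14+28\eta\sum_{j\ge1}Q_j\le\tfrac14+\frac{224}A\le0.27.$$
The same bound holds for $\theta_{k+1}$ if agent 1 moves first in iteration $k$.

By (9), $\hat P_k(-1)\ge0.36$ and $\hat P_k(+1)\le0.64$. Therefore
$$\langle\hat p_k,r_1-r_0\rangle\le1.01\cdot0.64-2.99\cdot0.36<-\tfrac14,$$
$$\langle\hat p_k,r_2-r_0\rangle\le3.01\cdot0.64-20.99\cdot0.36<-\tfrac14.$$
Action 3 has the smallest score, so the claim follows. Thus $q_j(0)\ge1/2$ for $j\le\ell$, and $M_\ell(0)\ge\ell/2\ge K/2500$.

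(c) When agent 1 moves first, (3) gives
$$\theta_{k+1}-\theta_k\ge\eta\delta\,(1-3q_k(3))\ge\frac1{5\ell}.$$
So on $\mathcal E$, for $k\ge40\ell$, we have $\theta_k\ge3$, $\hat P_k(-1)\le0.003$ and $\hat P_k(+1)\ge0.98$.

Both $r_1-r_0$ and $r_2-r_1$ are at least $0.99$ at $x=+1$ and at least $-19$ at $x=-1$. Their inner products with $\hat p_k$ are thus always at least $-9.5$, and at least $0.9$ for $k\ge40\ell$. Since $40\ell\le K/25$,
$$S_K(1)-S_K(0)\ge K/3,\qquad S_K(2)-S_K(1)\ge K/3.$$
Hence $q_K(2)\ge1-Ae^{-\eta K/3}\ge1/2$.

The difference $S_k(1)-S_k(0)$ is negative at $k=\ell$, exceeds $\ell/10$ at $k=K$, and rises by less than 2 per iteration. So $|W|\ge\lfloor\ell/40\rfloor\ge\ell/50$.

(d) Pointwise, $r_2-r_1\le5(r_1-r_0)-2.9$. Each $\hat p_j$ has mass at least $0.49$. For $k\in W$ this gives
$$S_k(2)-S_k(1)\le5(S_k(1)-S_k(0))-k\le-\ell/2.$$
So action 1 leads every other action by at least $\ell/20$.

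Score differences change by at most 32 per iteration. For $k-\ell/1000\le j\le k$ the lead is therefore at least $\ell/60$, and
$$q_j(1)\ge1-Ae^{-\eta\ell/60}\ge1-\alpha/8.$$
Thus $M_k(1)\ge\ell/2000$, and (a) gives $\theta_k\ge3$. ∎

**Proof of Lemma 4.** (a) By (4) and Lemma 3(b), $Y_k(y)\propto e^{-(y-\mu)^2/(2\sigma^2)}$ with
$$\mu=\frac{\alpha M_k(1)}{2M_k(0)}\in\Big[0,\frac18\Big],\qquad\frac1{2\nu K}\le\sigma^2=\frac1{2\nu M_k(0)}\le\frac{1250}{\nu K}.$$
In particular, $\sigma\le1/2$ and $n\sigma\ge16$.

The interval $[\mu,\mu+\sigma]$ contains at least $n\sigma/2$ grid points, each of weight at least $e^{-1/2}$. So every atom of $Y_k$ has mass at most $4/(n\sigma)$. An interval of length $\sigma/16$ contains at most $n\sigma/8$ grid points and has mass at most $1/2$. Independent $y,y'\sim Y_k$ therefore satisfy $\mathbb E|y-y'|\ge\sigma/64$.

Let $\rho=Y_{k+1}/Y_k\ge0.99$. By Lemma 3(d), $\log\rho$ has slope $\nu(\alpha q_k(1)-2q_k(0)y)\ge\nu\alpha/2$ on $[0,1]$. Hence
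$$t_k=\tfrac12\mathbb E|\rho-1|\ge\tfrac14\mathbb E|\rho(y)-\rho(y')|\ge\frac{0.99\,\nu\alpha\sigma}{512}\ge c_1\sqrt{\nu/K}.$$

(b) Let $Z_k$ be the average over the grid of the weights in (4), and put $\Lambda_k=\nu\alpha M_k(1)-\log Z_k$. Then $\Lambda_0=0$ and
$$t_k=\mathbb E_{Y_{k+1}}\Big(1-\frac{Y_k}{Y_{k+1}}\Big)_+\le\max_y\log\frac{Y_{k+1}(y)}{Y_k(y)}\le\Lambda_{k+1}-\Lambda_k.$$
At least a $1/K$ fraction of the grid lies in $[0,1/K]$, so $Z_k\ge1/(eK)$. By Lemma 3(a), $\Lambda_k\le\theta_k+\log K+2$. Hence $P_k(-1)\le\min(1,e^2Ke^{-\Lambda_k})$. Since $\Lambda_k$ is nondecreasing,
$$\sum_{k<K}P_{k+1}(-1)\,t_k\le\int_0^\infty\min(1,e^2Ke^{-\Lambda})\,d\Lambda=\log K+3.\qquad∎$$

### A.3 Omitted Proofs of the Lower Bounds

**Proof of Theorem 2.** Suppose first that $\lambda K\le C_0\log A$. Give reward 1 to one action $b$ of agent 1 and reward 0 to the others, regardless of agent 2. Agent 2 stays uniform, so
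$$g^1_k(b)=\frac{A-1}{A-1+e^{\lambda k}}.$$
This is always positive. It is at least $1/2$ when $\lambda k\le\log(A-1)$, which covers at least a $1/(2C_0)$ fraction of the iterations. Both claims follow.

Otherwise, use the game of Section 4. Write $g_k$ and $u_k$ for the values at action 2 of agent 2, and put $D_k=r_2-\sum_zq_k(z)r_z$. Then
$$g_k=\langle p_k,D_k\rangle,\qquad u_k=\langle\hat p_k,D_k\rangle.$$
We always have $D_k\ge0$ at $x=+1$ and $D_k\ge-22$ at $x=-1$. For $k\in W$, Lemma 3(d) gives $D_k\ge1.9$ at $x=+1$, and
$$g_k\ge1.9\cdot0.997-22\cdot0.003>1.\tag{10}$$
By Lemma 3(c), $\mathbb E|W|\ge10^{-5}K$. So with probability at least $10^{-5}$, agent 2 can gain more than $\bar\epsilon/32$ against the output. This is the Nash claim.

For the gap, note that $g_k=u_k$ when agent 2 moves first. When agent 1 moves first, $p_k-\hat p_k=(p_k-p_{k+1})_+$. The mass of this measure at a given $x$ differs from $P_{k+1}(x)t_k$ by at most $d_k=P_{k+1}(+1)-P_k(+1)$. In both cases,
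$$g_k-u_k\ge\tfrac12t_k\,\mathbf 1\{k\in W,\ \text{agent 1 first}\}-22P_{k+1}(-1)t_k-23d_k.$$
We have $\sum_kd_k\le1/2$, and the order of iteration $k$ is independent of the event $k\in W$. Lemma 4 yields
$$\mathbb E\sum_k(g_k-u_k)\ge\frac{c_1}4\,10^{-5}\sqrt{\nu K}-O(\log K).$$

Identity (8) holds for every step size. With Lemma 3(c), it gives $\sum_ku_k\ge\eta^{-1}\log(A/2)$ on $\mathcal E$. Off $\mathcal E$ the sum is at least $-32K$, which costs $O(1)$ in expectation. Hence, for an absolute $c_2>0$,
$$K\cdot\mathrm{Gap}_K\ge c_2\Big(\frac{\log A}\lambda+\sqrt{\min(\lambda,1)K}\Big)-O(\log K).$$
The bracket is at least $K^{1/3}$ for every $\lambda$, so it absorbs the last term when $K\ge K_0$. ∎

**Proof of Corollary 3.** For the upper bound, take $\lambda=\frac14(\log^2A/(HK))^{1/3}$ in Theorem 1.

For the lower bound, add $N-2$ agents that do not affect the reward. They stay uniform and change no ratio. With one state, the advantages do not depend on $\gamma$, so Theorem 2 applies. For $\lambda\le1$, use $a+b\ge a^{1/3}b^{2/3}$ with $a=\log A/(\lambda K)$ and $b=\sqrt{\lambda/K}$. For $\lambda>1$, use $K^{-1/2}\ge(\log A)^{1/3}K^{-2/3}$. ∎

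**Proof of Proposition 4.** Let $v=10^{-5}$. At the initial state $s_0$, only the sign $x$ chosen by agent 1 matters. The sign $-1$ pays $v/2$ and leads to an absorbing state with zero reward. The sign $+1$ pays 0 and leads to a state $s_1$, where the game of Section 4 is played once before absorption. We still have $\bar\epsilon=32$, and the policies at $s_1$ evolve as before.

At $s_0$, agent 2 stays uniform. Put $v_j=V_{\pi_j}(s_1)$. The probability $\omega_k$ of entering $s_1$ has log-odds $\frac\eta2\sum_{j<k}(v_j-v)$. Always playing action 2 gains $\omega_kg_k/2$ against $\pi_k$.

Let $k\in W$. Apply Theorem 1 to the matrix game, with horizon $k$ and action 1 of agent 2. Its proof also gives $\sum_{j<k}\|p_j-\hat p_j\|_1=O(\sqrt K)$. Together,
$$\sum_{j<k}v_j\ge S_k(1)-O\Big(\frac{\log A}\lambda+\sqrt K\Big).$$
Here $S_k(1)\ge\ell/20-2\cdot10^{-6}K\ge4vK$, and the error term is at most $vK$ for large $C_0$ and $K_0$. So $\omega_k\ge1/2$, and by (10) the gain is at least $1/4$.

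Now take any $k<K$. We have $v_j\le\delta+2q_j(1)+12q_j(2)$. Since $\lambda\le1/4$, we also have $q_j\le2\hat q_j$. Using (3), $M_k(3)\le1$ and $\delta\le v/2$, we obtain
$$\omega_k\le\exp(\theta_k+1-\eta vk/4).$$
As $g_k\ge-22e^{-2\theta_k}$, the negative gains sum to at least $-11e\sum_ke^{-\eta vk/4}=-O(1/\eta)$.

The expected gain is therefore at least $\mathbb E|W|/(4K)-O(1/(\eta K))$. This is at least $10^{-6}$ for large $C_0$. ∎
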